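# The Maximal Risk of a Multiplicatively Adjusted Series Estimator for Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the error of a series estimator can be removed by multiplying it by a locally fitted factor, as proposed by Wang and Lin for partially linear models. We assume Gaussian errors, an equispaced design and a linear, uniformly root-$n$ consistent estimator of the parametric part. For a trigonometric pilot of degree $M\le c_0n$ and a bandwidth $h\in[1/n,1]$, the maximal mean integrated squared error over a periodic Sobolev ball of smoothness $s>1/2$ has the exact order

$$\frac Mn+\frac1{nh}+M^{-2s}\min\{1,\kappa Mh\},\qquad \kappa=\min\Big\{M,\frac{\log n}{\log\log n}\Big\}.$$

Hence the adjusted estimator attains the minimax rate only when its pilot already does, and for fixed $M$ its best rate is $n^{-1/2}$ whatever $s$ is. If the pilot is replaced by the true Fourier partial sum, the term $M/n$ disappears but $\kappa$ becomes $M$. Knowing the pilot can therefore be worse than estimating it by a power of $n$.

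*Key words and phrases.* Partially linear model, local $L_2$-fitting, multiplicative adjustment, maximal risk, superoscillation.

## 1. Introduction

Multiplying a crude estimator by a nonparametric factor is an established way to reduce bias. See Hjort and Glad (1995) and Naito (2004) for densities, and Glad (1998) for regression.

We study this device in the partially linear model

$$Y_i=x_i^\tau\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $x_i\in\mathbb R^p$ and $t_i\in[0,1]$ are fixed. Wang and Lin estimate $g$ in two stages. They fit a series of length $M$, called the pilot below, and multiply it by a factor obtained from a local $L_2$ criterion with bandwidth $h$. Their aim is a squared error of order $n^{-1}$ when the series describes $g$ well, and $n^{-4/5}$ otherwise. Lin, Cui and Zhu (2009) give a related procedure for additive models.

The idea is that the second stage repairs what the first has missed. This raises a question: *how short may the series be before the adjustment can no longer repair it?*

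Existing expansions do not answer this, because they do not cover the points where the pilot vanishes. The expansion of Wang and Lin is for fixed $g$ and $t$, and its proof divides by a quantity that approximates $g^2(t)$. Fan, Wu and Feng (2009) allow a local polynomial factor. They show that an estimated parametric pilot is asymptotically equivalent to its limit, but exclude its zeros (see their Theorem 2 and Remark 1). Hengartner, Matzner-Løber, Rouvière and Burr (2009) use a nonparametric pilot and assume that the regression function is bounded away from zero.

We answer the question for Gaussian errors, an equispaced design and the trigonometric basis, under the conditions of Section 3. We find the order of the maximal integrated risk over a Sobolev ball jointly in $n$, $M$ and $h$. Both stages use the same sample, the factor may be a local polynomial of any fixed degree, and no sign condition is imposed. The series cannot be shortened by more than a constant factor without losing the minimax rate. Moreover, when $M$ grows, the estimated pilot and its noiseless version need not give the same maximal risk, and the noiseless one can be much worse. To our knowledge, matching risk bounds for this estimator have not been given before.

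The least favorable pilots have many zeros in an interval of length $1/M$. This is the phenomenon of superoscillation, whose high cost in amplitude is well known (Ferreira and Kempf (2006)). We show that noise limits the effective number of such zeros to order $\log n/\log\log n$. A related logarithmic limit occurs in the extrapolation of entire functions from noisy data (Batenkov, Demanet and Mhaskar (2019)).

Section 2 defines the estimator and Section 3 states the main results. Section 4 treats data-driven bandwidths and a modified criterion. Two examples follow in Section 5, and Section 6 contains the proofs.

## 2. The Estimation Procedure

Let $t_i=(i-1/2)/n$. We write $\|\cdot\|$ for the norm of $L_2[0,1]$, and $|\cdot|$ for the Euclidean norm or for Lebesgue measure. Let $\mathcal T_M$ be the real trigonometric polynomials of period one and degree at most $M$. Let $\mathcal P_q$ be the real algebraic polynomials of degree at most $q$.

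For $z\in\mathbb R^n$, let $\bar z$ be the step function equal to $z_i$ on $((i-1)/n,i/n]$. When $2M+1\le n$, the least squares fit to $z$ from $\mathcal T_M$ is

$$\Pi z(t)=\frac1n\sum_{i=1}^nz_i\sum_{|l|\le M}\mathrm e^{2\pi \mathrm il(t-t_i)}.$$

Let $X$ be the matrix with rows $x_i^\tau$. Given an estimator $\hat\beta$, put $Z=Y-X\hat\beta$. The pilot is $\tilde g=\Pi Z$.

Fix $q\ge0$. For $t\in[0,1]$, define

$$\hat\xi_t=\arg\min_{\xi\in\mathcal P_q}\int_0^1K\Big(\frac{u-t}h\Big)\{\bar Z(u)-\tilde g(u)\xi(u)\}^2du,\qquad \hat g_{M,h}(t)=\tilde g(t)\hat\xi_t(t). \tag{2.1}$$

For $q=0$ this gives

$$\hat g_{M,h}(t)=\tilde g(t)\,\frac{\int_0^1K(\frac{u-t}h)\tilde g(u)\bar Z(u)\,du}{\int_0^1K(\frac{u-t}h)\tilde g^2(u)\,du}.$$

This is estimator (2.4) of Wang and Lin, with the basis taken to be the usual trigonometric system on $[0,1]$, constant included. For $q\ge1$, (2.1) is an integral form of the least squares multiplicative criterion of Fan, Wu and Feng (2009).

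Write $g(t)=\sum_l\theta_l\mathrm e^{2\pi\mathrm ilt}$. Let $g_M$ be the partial sum over $|l|\le M$, and let $e_M=g-g_M$. If $g_M\not\equiv0$, we denote by $\hat g^\circ_{M,h}$ the result of using the noiseless pilot $g_M$ instead of $\tilde g$ in (2.1).

## 3. Asymptotic Behavior

Fix $s>1/2$ and $L>0$, and let

$$\mathcal W=\Big\{g\text{ real}:\ \sum_l\max(1,|l|)^{2s}|\theta_l|^2\le L^2\Big\}.$$

We use three conditions.

(i) The errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

(ii) $\hat\beta=AY$ for a nonrandom matrix $A$, and $\sup_{g\in\mathcal W}E|X(\hat\beta-\beta)|^2\le B$.

(iii) $K$ is measurable and $a1_{[-a,a]}\le K\le a^{-1}1_{[-1,1]}$ for some $a\in(0,1]$.

The usual profile least squares estimator is linear in $Y$. The bound in (ii) holds if $n^{-1}\sum|x_i|^2$ is bounded and $E|\hat\beta-\beta|^2=O(n^{-1})$ uniformly on $\mathcal W$. Ordinary nonparametric regression is the case $p=0$. Condition (iii) covers the Epanechnikov kernel.

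The positive constants $c,C,c_0,n_0$, and those implied by $\asymp$, depend only on $s,L,\sigma,p,q,a,B$. The values of $c$ and $C$ may change from line to line. With $c_0$ small enough and $n_0$ large enough, we work throughout in the range

$$n\ge n_0,\qquad 1\le M\le c_0n,\qquad 1/n\le h\le1. \tag{3.1}$$

Put $\ell_n=\log n/\log\log n$ and $\kappa=\min(M,\ell_n)$, and define

$$R_n(M,h)=\sup_{g\in\mathcal W}E\|\hat g_{M,h}-g\|^2,\qquad R_n^\circ(M,h)=\sup_{g\in\mathcal W,\ g_M\not\equiv0}E\|\hat g^\circ_{M,h}-g\|^2 .$$

**Theorem 3.1** *Under (i)–(iii), uniformly in the range (3.1),*

$$R_n(M,h)\asymp\frac Mn+\frac1{nh}+M^{-2s}\min\{1,\kappa Mh\}, \tag{3.2}$$

$$R_n^\circ(M,h)\asymp\frac1{nh}+M^{-2s}\min\{1,M^2h\}. \tag{3.3}$$

For comparison, the pilot alone has maximal risk of order $M/n+M^{-2s}$, and the minimax rate on $\mathcal W$ is $n^{-2s/(2s+1)}$. Optimizing the bandwidth gives the following.

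**Corollary 3.1** *Assume the conditions of Theorem 3.1, and take infima over $h\in[1/n,1]$.*

(I) *We have*

$$\inf_hR_n\asymp\frac Mn+\min\Big\{M^{-2s},\Big(\frac{\kappa M^{1-2s}}n\Big)^{1/2}\Big\},\qquad \inf_hR_n^\circ\asymp\frac1n+\min\Big\{M^{-2s},\frac{M^{1-s}}{\sqrt n}\Big\}.$$

(II) *For a sequence $M=M_n$, $\inf_hR_n=o(M/n+M^{-2s})$ if and only if $\kappa M^{2s+1}=o(n)$.*

(III) *For a sequence $M=M_n$, $\inf_hR_n=O(n^{-2s/(2s+1)})$ if and only if $M$ is of exact order $n^{1/(2s+1)}$.*

Three consequences deserve comment.

(A) In the range of (II), the best risk has the order of $\sqrt\kappa$ times the geometric mean of the pilot's squared bias and variance. The adjustment improves a short series, but does not make it rate optimal. For fixed $M$ the best rate is $n^{-1/2}$.

(B) No term of order $h^4$ appears, and $q$ affects only the constants. The proofs show why. Near a zero of the pilot, the adjustment leaves $e_M$ largely uncorrected on a length of order $h$. An interval of length $1/M$ can contain of order $\kappa$ such zeros, while $e_M^2$ is of order $M^{1-2s}$ throughout it.

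(C) Noise in the pilot can help. For $M=\lceil n^{1/(2s+2)}\rceil$,

$$\inf_hR_n^\circ\asymp n^{-s/(s+1)},\qquad \inf_hR_n\asymp n^{-s/(s+1)}\cdot n^{-1/(4s+4)}\ell_n^{1/2}.$$

## 4. Extension

In practice $h$ is chosen from the data, for example by cross validation. The next theorem covers the whole range in which the adjustment improves the rate. It shows that selection from a grid cannot beat Corollary 3.1, even if the selector knows $g$.

**Theorem 4.1** *Assume (i)–(iii) and $\kappa M^{2s+1}=o(n)$. Let $\mathcal H_n\subset[1/n,1]$ be nonrandom finite sets with $\log\#\mathcal H_n=o(n^{1/(2s+1)})$. There are $g^{(n)}\in\mathcal W$ such that, under $g=g^{(n)}$,*

$$\Pr\Big\{\min_{h\in\mathcal H_n}\|\hat g_{M,h}-g\|^2\ge c\Big(\frac{\kappa M^{1-2s}}n\Big)^{1/2}\Big\}\to1 .$$

*For fixed $M$, one trigonometric polynomial serves for all $n$.*

The loss comes from the purely multiplicative form of the local model. Let $\check g_{M,h}(t)$ be the value at $t$ of the fit obtained from (2.1) when the space $\tilde g\mathcal P_q$ is replaced by $\mathbb R\tilde g+\mathcal P_q$.

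**Proposition 4.1** *Assume (i)–(iii), (3.1) and $q+1\ge s$. For $g\in\mathcal W$,*

$$E\|\check g_{M,h}-g\|^2\le C\Big\{\frac Mn+\frac1{nh}+\min(h,M^{-1})^{2s}\Big\}.$$

*The last term can be omitted if also $g\in\mathcal T_M$.*

Thus one fixed $M$ gives the rate $n^{-1}$ on $\mathcal W\cap\mathcal T_M$ with $h=1$, and the minimax rate on $\mathcal W$ with $h=n^{-1/(2s+1)}$. We include this for contrast, since additive remedies are not new. Glad (1998) shifts the responses away from zero, Fan, Wu and Feng (2009) also study additive corrections, and a local intercept is part of the guided filter of He, Sun and Tang (2013).

## 5. Examples

**Example 1.** Let $s=2$ and $M=\lceil n^\delta\rceil$. Corollary 3.1 gives the following orders of maximal risk, each at the best bandwidth.

| $\delta$ | pilot alone | adjusted, estimated pilot | adjusted, noiseless pilot |
|---|---|---|---|
| $0$ | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
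| $(0,1/6]$ | $n^{-4\delta}$ | $\ell_n^{1/2}n^{-(1+3\delta)/2}$ | $n^{-1/2-\delta}$ |
| $(1/6,1/5)$ | $n^{-4\delta}$ | $\ell_n^{1/2}n^{-(1+3\delta)/2}$ | $n^{-4\delta}$ |
| $1/5$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |

For $1/6\le\delta<1/5$, the adjustment improves the rate of the estimated pilot but not that of the noiseless one.

**Example 2.** For $M=1$, the function constructed for Theorem 4.1 is

$$g(t)=2^{-s}L\big(\cos4\pi t-\tfrac12\sin2\pi t\big).$$

Although $g$ is entire, with probability tending to one the integrated squared error is at least $cn^{-1/2}$ at every bandwidth in $\mathcal H_n$.

## 6. Proofs

For $v\in\mathcal T_N$ we have $\|v'\|\le2\pi N\|v\|$ and $\|v\|_\infty^2\le(2N+1)\|v\|^2$. If $[0,1]$ is split into $m$ equal intervals $I$, then

$$\sum_I\sup_Iv^2\le m\|v\|^2+2\|v\|\|v'\|\le C(m+N)\|v\|^2. \tag{6.1}$$

For $g\in\mathcal W$, dyadic grouping of frequencies gives a uniformly convergent series $e_M=\sum_{j\ge1}v_j$, with $v_j\in\mathcal T_{2^jM}$ and $\|v_j\|\le C(2^jM)^{-s}$. Since $s>1/2$, every bounded linear map $H:C[0,1]\to L_2$ satisfies

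$$\|Hv\|^2\le bN\|v\|^2\ \text{ for all }N\ge M,\ v\in\mathcal T_N\quad\Longrightarrow\quad\|He_M\|^2\le CbM^{1-2s}. \tag{6.2}$$

Put $\|v\|_t^2=\int_0^1K((u-t)/h)v^2(u)\,du$. Let $V$ be a nonzero space of real analytic functions on $\mathbb R$, of dimension at most $q+2$. Then $\|\cdot\|_t$ is a norm on $V$. Let $T_Vv(t)$ be the value at $t$ of the $\|\cdot\|_t$-projection of $v$ on $V$. Define $S_V:\mathbb R^n\to L_2$ by $S_Vz=T_V\bar z$. The map $T_V$ is linear and fixes $V$, and $\hat g_{M,h}=T_V\bar Z$ for $V=\tilde g\mathcal P_q$.

The first lemma combines a covering argument in the spirit of Stone (1977) with the usual trace bound for a projection kernel.

**Lemma 6.1** *Split $[0,1]$ into $\lceil1/(ah)\rceil$ equal cells $J$, and let $J^*$ be the $h$-neighborhood of $J$ in $[0,1]$. Uniformly in $V$,*

$$\|T_Vv\|\le C\|v\|,\qquad\|v-T_Vv\|^2\le C\sum_J\inf_{w\in V}\int_{J^*}(v-w)^2, \tag{6.3}$$

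*and the operator and Hilbert–Schmidt norms of $S_V$ satisfy*

$$\|S_V\|_{op}^2\le\frac Cn,\qquad\frac{\|T_V1\|^2}{4nh}\le\|S_V\|_{HS}^2\le\frac C{nh}. \tag{6.4}$$

**Proof.** Let $\rho(t)=\sup_{0\ne w\in V}w^2(t)/\|w\|_t^2$. Projections are contractions, so

$$|T_Vv(t)|^2\le\rho(t)\|v\|_t^2. \tag{6.5}$$

We have $ah/2\le|J|\le ah$. Hence $\|w\|_t^2\ge a\int_Jw^2$ for $t\in J$. If $(w_j)$ is an $L_2(J)$-orthonormal basis of $V$, then $\rho\le a^{-1}\sum w_j^2$ on $J$. Thus $\int_J\rho\le(q+2)/a$, and

$$\int_J(T_Vv)^2\le C\int_{J^*}v^2 .$$

The sets $J^*$ have bounded overlap, which gives the first bounds in (6.3) and (6.4). Applying the last display to $v-w$, $w\in V$, gives the second bound in (6.3).

Let $(\delta_i)$ be the standard basis of $\mathbb R^n$. The functions $\sqrt n\,\bar\delta_i$ are orthonormal, so (6.5) and Bessel's inequality give $\sum_i(S_V\delta_i(t))^2\le\rho(t)/(an)$. On the other hand, the numbers $S_V\delta_i(t)$ sum to $T_V1(t)$, and at most $2nh+2\le4nh$ of them are nonzero. Their sum of squares is therefore at least $(T_V1(t))^2/(4nh)$. Integration over $t$ completes the proof. ∎

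We next separate the two stages. Let $U\subset\mathbb R^n$ be spanned by the rows of $A$ and the vectors $(v(t_i))_i$, $v\in\mathcal T_M$. Decompose $\varepsilon=\varepsilon_U+\varepsilon_\perp$ orthogonally. The two parts are independent, and $\hat\beta$ and $\tilde g$ depend on $\varepsilon$ only through $\varepsilon_U$. Put $\eta=\tilde g-g_M$ and $\zeta=\eta-\Pi\varepsilon$.

**Lemma 6.2** *For $g\in\mathcal W$, we have $\tilde g\not\equiv0$ almost surely, and*

$$E\|\zeta\|^2\le\frac Cn,\qquad\sup_tE\{\eta^{(j)}(t)\}^2\le\frac{CM^{2j+1}}n\quad(j=0,1,2). \tag{6.6}$$

*There is a function $r$, determined by $\varepsilon_U$ and not depending on $h$, with $E\|r\|^2\le C/n+CM^3/n^3$ and the following property. If $V$ is determined by $\varepsilon_U$ and contains $\tilde g$, then $T=T_V$ and $S=S_V$ satisfy*

$$T\bar Z-g=(Te_M-e_M)+(\eta+Tr)+S\varepsilon_\perp, \tag{6.7}$$

$$\frac{\sigma^2\|T1\|^2}{4nh}-\frac{CM}n\le E(\|S\varepsilon_\perp\|^2\mid\varepsilon_U)\le\frac C{nh}. \tag{6.8}$$

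**Proof.** Write $\mathbf v=(v(t_i))_i$ and $d=X(\beta-\hat\beta)$. Then $\zeta=(\Pi\mathbf g-g_M)+\Pi d$. For $|l|\le M$, the $l$th Fourier coefficient of the first term has modulus at most $\sum_{j\ne0}|\theta_{l+jn}|$. Since $|l+jn|\ge|j|n/2$, the Cauchy–Schwarz inequality gives $\|\Pi\mathbf g-g_M\|^2\le Cn^{-2s}$. Also $E\|\Pi d\|^2\le B/n$. This proves the first bound in (6.6). The second follows from

$$\|\zeta^{(j)}\|_\infty^2\le CM^{2j+1}\|\zeta\|^2,\qquad E\{(\Pi\varepsilon)^{(j)}(t)\}^2=\frac{\sigma^2}n\sum_{|l|\le M}(2\pi l)^{2j}.$$

For small $c_0$, (6.6) at $g\equiv L$ shows that the linear map $Y\mapsto\tilde g$ is nonzero. Since $Y$ has a density, $\tilde g\not\equiv0$ almost surely for every $g$.

Define

$$r=(\bar{\mathbf g}-g)+\bar d-\zeta+(\bar\varepsilon_U-\Pi\varepsilon).$$

Then $\bar Z=\tilde g+e_M+r+\bar\varepsilon_\perp$, and $T\tilde g=\tilde g$ gives (6.7). The bounds (6.8) follow from (6.4) and $\dim U\le2M+1+p$.

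It remains to bound $r$. For $v\in\mathcal T_N$ we have $\|\bar{\mathbf v}-v\|\le\|v'\|/n$. Using this when $N\le n$, and (6.1) otherwise, gives $\|\bar{\mathbf v}-v\|^2\le C(N/n)\|v\|^2$. By (6.2) and $g=g_1+e_1$, it follows that $\|\bar{\mathbf g}-g\|^2\le C/n$. Finally, $\varepsilon_U$ is the vector of values of $\Pi\varepsilon$ plus the projection of $\varepsilon$ on a space of dimension at most $p$. Hence $E\|\bar\varepsilon_U-\Pi\varepsilon\|^2\le CM^3/n^3+C/n$. ∎

The main task is to bound $Te_M-e_M$. For an entire function $F\not\equiv0$ that is real on $\mathbb R$, define

$$\omega_{F,h}(t)=\min\Big\{1,\ h\sup_{u\in[t-2h,t+2h]}|F'(u)/F(u)|\Big\},$$

where the ratio is infinite at a zero. The next lemma is linear in $k$ however the zeros cluster. Its last step is a form of the classical argument behind the weak type inequality for the Hilbert transform (compare Loomis (1946)).

**Lemma 6.3** *If $k\ge1$ and $\max_{|z|\le9}|F|\le\mathrm e^k\max_{|z|\le1}|F|$, then $\int_{-1}^1\omega_{F,h}^2\le Ckh$ for all $h>0$.*

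**Proof.** We may assume $kh\le1/2$. Let $z_0$ maximize $|F|$ on the closed unit disc. Let $z_1,\dots,z_N$ be the zeros in $|z-z_0|\le4$, with multiplicity. Jensen's formula on $|z-z_0|\le8$ gives $N\le k/\log2$.

Put $H=F/\prod_j(z-z_j)$. The product has modulus at most $4^N$ at $z_0$ and at least $4^N$ on $|z-z_0|=8$. Hence $|H|\le\mathrm e^k|H(z_0)|$ inside that circle. The function $k+\log|H(z_0)/H|$ is therefore nonnegative and harmonic on $|z-z_0|<4$, and equals $k$ at $z_0$. Harnack's gradient estimate gives $|H'/H|\le Ck$ on $|z-z_0|\le3$.

Let $z_j^*$ be whichever of $z_j$ and its conjugate has nonpositive imaginary part. For real $u$ with $|u|\le2$ and $F(u)\ne0$, taking real parts gives

$$|F'(u)/F(u)|\le Ck+\Big|\sum_j\frac1{u-z_j^*}\Big|. \tag{6.9}$$

Define $G(z)=\sum_j\mathrm ih/(z+\mathrm ih-z_j^*)$. Fix $t\in[-1,1]$ and put $\Delta_j=t+\mathrm ih-z_j^*$. Then

$$\operatorname{Re}G(t)\ge\sum_jh^2/|\Delta_j|^2 .$$

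Suppose that $|G(t)|\le1/36$. Then $|\Delta_j|\ge6h$ for all $j$. For real $u$ with $|u-t|\le2h$, it follows that $u\ne z_j^*$ and $|(u-z_j^*)^{-1}-\Delta_j^{-1}|\le6h/|\Delta_j|^2$. The sum in (6.9) thus has modulus at most $7|G(t)|/h$. Whether or not $|G(t)|\le1/36$, we conclude that

$$\omega_{F,h}(t)\le Ckh+36\min(1,|G(t)|). \tag{6.10}$$

On the closed upper half-plane $\operatorname{Re}G\ge0$. The rational function $\Phi=G/(1+G)$ therefore has no poles there, and

$$\tfrac14\min(1,|G|)^2\le|\Phi|^2\le\operatorname{Re}\Phi .$$

Since $\Phi(z)=\mathrm iNh/z+O(|z|^{-2})$ at infinity, integration around a large half-disc gives $\int_{\mathbb R}\operatorname{Re}\Phi=\pi Nh$. Squaring and integrating (6.10) proves the lemma. ∎

Split $[0,1]$ into $M$ equal intervals $I_j$, with midpoints $u_j$ and half-length $\lambda=1/(2M)$. For $0\ne f\in\mathcal T_M$, define the doubling index

$$\nu(f)=1+\max_j\log\frac{\max_{|z-u_j|\le9\lambda}|f(z)|}{\max_{|z-u_j|\le\lambda}|f(z)|}.$$

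**Lemma 6.4** *Let $0\ne f\in\mathcal T_M$ and $f\in V$. For $v\in\mathcal T_N$, $N\ge M$,*

$$\|v-T_Vv\|^2\le C\nu(f)Nh\|v\|^2. \tag{6.11}$$

*Consequently $\|e_M-T_Ve_M\|^2\le CM^{-2s}\min\{1,\nu(f)Mh\}$ for $g\in\mathcal W$.*

**Proof.** By (6.3) we may assume $Nh\le1$. Write $\omega=\omega_{f,h}$. Let $t$ lie in a cell $J$, so that $J^*\subset[t-2h,t+2h]$. Then

$$\inf_{b\in\mathbb R}\int_{J^*}(1-bf)^2\le Ch\,\omega^2(t).$$

Indeed, if $\omega(t)=1$, take $b=0$. Otherwise take $b=1/f(t)$ and use $|\log(f(u)/f(t))|\le2\omega(t)$ on $J^*$. Comparing $v$ with the constant $v(t)$ now gives

$$\inf_b\int_{J^*}(v-bf)^2\le Ch^2\int_{J^*}v'^2+Ch\,v^2(t)\omega^2(t).$$

Average over $t\in J$, sum over $J$ and use (6.3) to obtain

$$\|v-T_Vv\|^2\le Ch^2\|v'\|^2+C\int_0^1v^2\omega^2 .$$

Lemma 6.3, applied to $f(u_j+\lambda z)$ with bandwidth $h/\lambda$, gives $\int_{I_j}\omega^2\le C\nu(f)h$. By (6.1), the right side is at most $C\{N^2h^2+\nu(f)Nh\}\|v\|^2$. This proves (6.11). The last assertion follows from (6.2), (6.3) and $\|e_M\|\le LM^{-s}$. ∎

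The next lemma is where the noise helps.

**Lemma 6.5** *Every nonzero $f\in\mathcal T_M$ satisfies $\nu(f)\le CM$. Moreover, $\sup_{g\in\mathcal W}\Pr\{\nu(\tilde g)>C\kappa\}\le C/n$.*

**Proof.** Write $f(u_j+z)=w^{-M}Q(w)$, where $w=\mathrm e^{2\pi\mathrm iz}$ and $Q$ is a polynomial of degree at most $2M$. For $|z|\le9\lambda$ we have $|w|^{\pm M}\le\mathrm e^{9\pi}$ and $|w-1|\le\mathrm e^{9\pi}/M$. The image of $|z|\le\lambda$ contains the disc $|w-1|\le1/(2M)$. Enlarging a disc concentrically by a factor $R$ multiplies $\max|Q|$ by at most $R^{2M}$. This proves the first assertion, and also the second when $M<p$.

Let $M\ge p$. Fix $j$ and put $y_i=u_j+i/(2M+1)$ for $0\le i\le p$. The Dirichlet kernel vanishes at the nonzero differences of these points. So the variables $\Pi\varepsilon(y_i)$ are independent $N(0,\sigma^2(2M+1)/n)$.

Choose a nonrandom unit vector $(b_i)\in\mathbb R^{p+1}$ with $\sum_ib_i\Pi x(y_i)=0$ for each of the $p$ columns $x$ of $X$. Then $\sum_ib_i\tilde g(y_i)=\sum_ib_i\Pi Y(y_i)$ is normal with variance at least $\sigma^2/n$. Hence

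$$\Pr\{\max_i|\tilde g(y_i)|\le n^{-3}\}\le Cn^{-5/2}.$$

Also $E\|\tilde g\|_\infty^2\le(2M+1)E\|\tilde g\|^2\le Cn$. Outside an event of probability $C/n$, we therefore have $\|\tilde g\|_\infty\le n$ and, for every $j$, $\max_i|\tilde g(y_i)|>n^{-3}$.

Assume these inequalities, and put $m(R)=\log\max_{|z-u_j|\le R\lambda}|\tilde g|$ and $\Lambda=4\log n$. Then $m(p+1)\ge-3\log n$. The bound $|\tilde g(z)|\le\mathrm e^{2\pi M|\operatorname{Im}z|}\|\tilde g\|_\infty$ gives $m(\Lambda)\le\pi\Lambda+\log n$. By Hadamard's three circles theorem, $m$ is convex in $\log R$. Thus, for large $n$,

$$\frac{m(9)-m(1)}{\log9}\le\frac{m(\Lambda)-m(p+1)}{\log\{\Lambda/(p+1)\}}\le C\ell_n .$$

Together with $\nu(\tilde g)\le CM$, this proves the lemma. ∎

We now construct the least favorable functions. Let $W=\{t:|t-1/2|\le1/(100M)\}$ and $\gamma=2^{-s}L$.

**Lemma 6.6** *Let $k$ be odd, $1\le k\le\lceil M/2\rceil$, and put $\alpha=\gamma M^{1/2-s}(2k)^{-k}$. There is a trigonometric polynomial $g\in\mathcal W$, depending only on $M,k,s,L$, with $g_M\not\equiv0$ and the following property. If $f\in\mathcal T_M$ satisfies*

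$$\sup_W|f-g_M|\le10^{-3}\alpha,\qquad\sup_W|f'-g_M'|\le10^{-3}\alpha M, \tag{6.12}$$

*then, with $V=f\mathcal P_q$ and for all $h\in(0,1]$,*

$$\|e_M-T_Ve_M\|^2\ge cM^{-2s}\min\{1,kMh\}.$$

**Proof.** Put $y=t-1/2$, $M_0=\lfloor M/2\rfloor$ and $m=\lfloor\lceil M/2\rceil/k\rfloor$. Then $M/4\le km\le M-M_0$. Let $Q_k$ be the polynomial with $Q_k(\sin\theta)=\sin k\theta$. Up to sign it is the Chebyshev polynomial of degree $k$, so $|Q_k|\le(2k)^k$ on $[-k,k]$. Define $g=g_M+e_M$ by

$$D(t)=\frac1{2M_0+1}\sum_{|l|\le M_0}\cos2\pi ly,\qquad g_M(t)=\alpha D(t)\,Q_k(k\sin2\pi my),$$

$$e_M(t)=\gamma M^{-1/2-s}\sum_{l=M+1}^{2M}\cos2\pi ly .$$

Then $g_M\in\mathcal T_M$, so the notation is consistent. Since $\|D\|^2\le1/M$, we have $\|g_M\|^2\le\gamma^2M^{-2s}$. Also $\|e_M\|^2=\gamma^2M^{-2s}/2$. The sum defining $\mathcal W$ is thus at most $\gamma^2(1+4^s/2)\le L^2$.

Put $\Omega=kM$ and $\Gamma=\|e_M\|_\infty=\gamma M^{1/2-s}$. On $W$ we have $|k\sin2\pi my|\le2\pi/100$. There $g_M=\alpha D\sin\phi$, with $\phi=k\arcsin(k\sin2\pi my)$. Direct calculation gives, on $W$,

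$$1.5\,\Omega\le\phi'\le7\Omega,\qquad0.99\le D\le1,\qquad|D'|\le M/10,\qquad e_M\ge\Gamma/2 .$$

By (6.12), the function $F=f/\alpha$ satisfies $|F-D\sin\phi|\le10^{-3}$ and $|F'-D\phi'\cos\phi|\le\Omega/5$ on $W$. Hence, on $W$,

$$|F'|\le8\Omega,\qquad\text{and}\qquad|F'|\ge\Omega/2\ \text{ wherever }|F|<1/2. \tag{6.13}$$

We need two estimates for the sublevel sets of $|F|$. For each integer $j$ with $|j|\le k/1000$, the range $\phi(W)$ contains $[j\pi-0.01,j\pi+0.01]$. The preimages are at least $k/1000$ disjoint intervals, each of length at least $0.02/(7\Omega)$, and $F$ changes sign on each. By (6.13),

$$|\{t\in W:|F|\le\delta\}|\ge\frac k{1000}\cdot\frac\delta{8\Omega}=\frac{\delta}{8000M}\qquad(0<\delta\le0.01). \tag{6.14}$$

In the other direction, let $\delta<1/4$, and split an interval $I\subset W$ into at most $32\Omega|I|+1$ pieces of length at most $1/(32\Omega)$. If $|F|\le\delta$ somewhere on a piece, then $|F|<1/2$, and hence $|F'|\ge\Omega/2$, throughout that piece. Therefore

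$$|\{t\in I:|F|\le\delta\}|\le C\delta(|I|+1/\Omega). \tag{6.15}$$

Put $b=\min(h,1/M)$ and $\mu=\min(1,\Omega h)$, so that $\mu\le\Omega b$. Given $t\in W$, choose an interval $I\subset W$ of length $ab/100$ containing $t$. By (6.15), $|F|\ge c\mu$ on at least half of $I$.

Remez's inequality (Borwein and Erdélyi (1995), Section 5.1) gives $\max_I|\xi|\le(4|I|/|I'|)^q\sup_{I'}|\xi|$ for $\xi\in\mathcal P_q$ and any $I'\subset I$ of positive measure. So $|\xi|\ge c|\xi(t)|$ on at least three quarters of $I$. Since $K((u-t)/h)\ge a$ for $u\in I$,

$$\|f\xi\|_t^2\ge c\alpha^2\mu^2b\,\xi^2(t),\qquad\text{and hence}\qquad\rho(t)\le\frac{CF^2(t)}{\mu^2b}.$$

Also $\|e_M\|_t^2\le a^{-1}\min(2h\Gamma^2,\|e_M\|^2)\le Cb\Gamma^2$. By (6.5),

$$|T_Ve_M(t)|\le C\Gamma|F(t)|/\mu\qquad(t\in W).$$

By (6.14), the right side is at most $\Gamma/4$ on a subset of $W$ of measure at least $c\mu/M$. On that subset $e_M-T_Ve_M\ge\Gamma/4$. Thus $\|e_M-T_Ve_M\|^2\ge c\Gamma^2\mu/M$, as claimed. ∎

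**Proof of Theorem 3.1** *Upper bound in (3.2).* Use (6.7). By Lemmas 6.4 and 6.5, its first term has expected squared norm at most $CM^{-2s}\min(1,\kappa Mh)+C/n$. By Lemmas 6.1 and 6.2, the other two contribute at most $CM/n$ and $C/(nh)$.

*The variance terms are necessary.* The constant functions $L$ and $L(1-n^{-1/2})$ give laws of $Y$ with Kullback–Leibler divergence $L^2/(2\sigma^2)$. Le Cam's two-point bound yields $R_n\ge c/n$.

Now take $g\equiv L$, so that $e_M=0$. Conditioning on $\varepsilon_U$ in (6.7) gives

$$R_n\ge E\|\eta+Tr\|^2+E\|S\varepsilon_\perp\|^2 .$$

The first term is at least

$$\tfrac12E\|\Pi\varepsilon\|^2-E\|\zeta+Tr\|^2\ge\sigma^2M/n-C/n-CM^3/n^3 .$$

For small $c_0$, this and $R_n\ge c/n$ give $R_n\ge cM/n$.

Since $T$ fixes $\tilde g=L+\eta$, we have $L(T1-1)=\eta-T\eta$. Hence $E\|T1-1\|^2\le CM/n\le1/4$, and $E\|T1\|^2\ge1/4$. By (6.8), $R_n\ge c/(nh)-CM/n$. Altogether,

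$$M/n+1/(nh)\le CR_n. \tag{6.16}$$

*The bias term is necessary.* If $M^{2s+1}>n$, it is at most $M/n$, and (6.16) suffices. Otherwise let $k$ be the largest odd integer not exceeding $\min\{\lceil M/2\rceil,\ell_n/(8s+4)\}$. For large $n$ we have $k\ge c\kappa$ and $(2k)^{2k}\le n^{1/(4s+2)}$. Take $g$ from Lemma 6.6.

Apply the inequality $\sup_Wv^2\le2|W|^{-1}\int_Wv^2+2|W|\int_Wv'^2$ to $\eta$ and $\eta'$. By (6.6),

$$E\big(\sup_W\eta^2+M^{-2}\sup_W\eta'^2\big)\le CM/n .$$

By Markov's inequality, the probability that $f=\tilde g$ violates (6.12) is at most

$$\frac{CM}{n\alpha^2}\le\frac{CM^{2s}(2k)^{2k}}n\le Cn^{-1/(4s+2)}. \tag{6.17}$$

So $E\|Te_M-e_M\|^2\ge cM^{-2s}\min(1,\kappa Mh)$. By (6.7) and (6.16), the left side is at most $3R_n+C\{M/n+1/(nh)\}\le CR_n$. This proves (3.2).

*The noiseless pilot.* Take $V=g_M\mathcal P_q$. Since $T$ fixes $g_M$,

$$\hat g^\circ_{M,h}-g=(Te_M-e_M)+S\varepsilon+T(\bar{\mathbf g}-g+\bar d).$$

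The last term has expected squared norm at most $C/n$. Here $T$ is nonrandom, so the sum of the first two terms has expected squared norm

$$\|Te_M-e_M\|^2+\sigma^2\|S\|_{HS}^2 .$$

Lemmas 6.1 and 6.4, with $\nu(g_M)\le CM$, give the upper bound in (3.3).

For $g\equiv L$ we have $T1=1$, so (6.4) gives $R_n^\circ\ge c/(nh)-C/n$. Lemma 6.6, with $f=g_M$ and the largest odd $k\le\lceil M/2\rceil$, gives $R_n^\circ\ge cM^{-2s}\min(1,M^2h)-C/n$. Finally, $V=\mathcal P_q$ for both constants in the two-point argument. The same estimator is thus used at both, and $R_n^\circ\ge c/n$. These three bounds give the lower bound in (3.3). ∎

**Proof of Corollary 3.1** The function $1/(nh)+\kappa M^{1-2s}h$ is minimized at

$$h_*=(n\kappa M^{1-2s})^{-1/2}\ge1/n,$$

where it equals $2(\kappa M^{1-2s}/n)^{1/2}$. If $h_*>1$, its value at $h=1$ is at most $2/n$. The other branch of (3.2) is minimized at $h=1$. This gives the first formula in (I). The second follows in the same way from (3.3).

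Put $x=M^{2s+1}/n$. By (I),

$$\frac{\inf_hR_n}{M/n+M^{-2s}}\asymp\frac{x+\min(1,\sqrt{\kappa x})}{x+1},\qquad n^{2s/(2s+1)}\inf_hR_n\asymp\frac{x+\min(1,\sqrt{\kappa x})}{x^{2s/(2s+1)}}.$$

The first expression tends to zero exactly when $\kappa x\to0$. Since $\kappa\ge1$ and $1/2<2s/(2s+1)<1$, the second is bounded exactly when $x$ is bounded away from zero and infinity. ∎

**Proof of Theorem 4.1** Put $b_n=(\kappa M^{1-2s}/n)^{1/2}=1/(nh_*)$. The hypothesis gives

$$\kappa Mh_*\to0,\qquad M/n=o(b_n),\qquad nb_n\ge n^{1/(2s+1)}\ \text{ for large }n.$$

Take $k$ and $g$ as in (6.17). For fixed $M$, they do not depend on $n$ once $n$ is large.

By Lemmas 6.2 and 6.5 and (6.17), there is an event determined by $\varepsilon_U$, with probability tending to one, on which $\tilde g$ satisfies (6.12), $\nu(\tilde g)\le C\kappa$, and

$$\|\eta\|^2+\|r\|^2\le(b_nM/n)^{1/2}=o(b_n).$$

We work on this event. If $h\ge h_*$, Lemma 6.6 gives $\|Te_M-e_M\|^2\ge cb_n$. If $h<h_*$, (6.11) with $v=1$ and $N=M$ gives $\|T1-1\|^2\le C\kappa Mh_*\to0$, so the left side of (6.8) is at least $cb_n$. In both cases (6.7) yields

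$$E(\|\hat g_{M,h}-g\|^2\mid\varepsilon_U)\ge cb_n .$$

Given $\varepsilon_U$, the error $G=\hat g_{M,h}-g$ is a finite-dimensional Gaussian vector in $L_2$. By (6.4), its covariance eigenvalues $\lambda_i$ are at most $\lambda_*=C/n$. Let $m_i$ be the coordinates of its mean in an orthonormal eigenbasis, including directions with eigenvalue zero. Conditionally on $\varepsilon_U$,

$$E\exp\Big(-\frac{\|G\|^2}{2\lambda_*}\Big)=\prod_i\Big(1+\frac{\lambda_i}{\lambda_*}\Big)^{-1/2}\exp\Big(-\frac{m_i^2}{2(\lambda_*+\lambda_i)}\Big)\le\exp\Big(-\frac{E\|G\|^2}{4\lambda_*}\Big).$$

By Markov's inequality, the conditional probability that $\|G\|^2\le E\|G\|^2/4$ is at most $\exp\{-E\|G\|^2/(8\lambda_*)\}\le\exp(-cnb_n)$. A union bound over $\mathcal H_n$ completes the proof. ∎

**Proof of Proposition 4.1** Apply Lemma 6.2 with $V=\mathbb R\tilde g+\mathcal P_q$. Only $Te_M-e_M$ remains to be bounded, and it vanishes if $g\in\mathcal T_M$. By (6.3), its norm is at most $CM^{-s}$.

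Split $e_M=v+w$, where $v$ contains the frequencies $|l|\le1/h$. Then $\|w-Tw\|\le C\|w\|\le Ch^s$. Since $\mathcal P_q\subset V$ and $s\le q+1$, Taylor's formula on each $J^*$ and (6.3) give

$$\|v-Tv\|\le Ch^{q+1}\|v^{(q+1)}\|\le Ch^s .$$

Thus $\|Te_M-e_M\|\le C\min(h,M^{-1})^s$. ∎

## References

Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019), Stable soft extrapolation of entire functions, *Inverse Problems*, **35**, 015011.

Borwein, P. and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities* (Springer, New York).

Fan, J., Wu, Y. and Feng, Y. (2009), Local quasi-likelihood with a parametric guide, *Ann. Statist.*, **37**, 4153-4183.

Ferreira, P. J. S. G. and Kempf, A. (2006), Superoscillations: faster than the Nyquist rate, *IEEE Trans. Signal Process.*, **54**, 3732-3740.

Glad, I. K. (1998), Parametrically guided non-parametric regression, *Scand. J. Statist.*, **25**, 649-668.

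He, K., Sun, J. and Tang, X. (2013), Guided image filtering, *IEEE Trans. Pattern Anal. Mach. Intell.*, **35**, 1397-1409.

Hengartner, N., Matzner-Løber, E., Rouvière, L. and Burr, T. (2009), Multiplicative bias corrected nonparametric smoothers, arXiv:0908.0128.

Hjort, N. L. and Glad, I. K. (1995), Nonparametric density estimation with a parametric start, *Ann. Statist.*, **23**, 882-904.

Lin, L., Cui, X. and Zhu, L. (2009), An adaptive two-stage estimation method for additive models, *Scand. J. Statist.*, **36**, 248-269.

Loomis, L. H. (1946), A note on the Hilbert transform, *Bull. Amer. Math. Soc.*, **52**, 1082-1086.

Naito, K. (2004), Semiparametric density estimation by local $L_2$-fitting, *Ann. Statist.*, **32**, 1162-1191.

Stone, C. J. (1977), Consistent nonparametric regression, *Ann. Statist.*, **5**, 595-620.

Wang, K. and Lin, L., An adaptive semiparametric estimation for partially linear models, manuscript, Shandong University.
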